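# On the Optimal Inputs of the Additive-Multiplicative MAC: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits Zhang and Liang's description of the inputs that maximize a weighted sum rate $\mu_1R_1+\mu_2R_2$ over the additive-multiplicative multiple access channel (AM-MAC). The primary transmitter (PT) has an average power constraint, and the backscatter device (BD) has a peak amplitude constraint. Their description cannot be proved as stated: the claim that the PT amplitude takes finitely many values whenever $0<\mu_1<\mu_2$ is false. We give short proofs of three results. Firstly, Gaussian signaling with a pure reflector is optimal exactly when $\mu_2/\mu_1$ is at most an explicit threshold, which exceeds one. Secondly, the largest BD rate requires a constant-envelope PT signal and a BD signal on finitely many concentric circles. Thirdly, for $0<\mu_1<\mu_2$, the PT amplitude is either finitely valued or unbounded, according to an exact criterion, and both cases occur. For these weights the BD support has zero area and meets every line in a finite set. Its claimed finiteness is neither proved nor disproved beyond the threshold, and discreteness of an unbounded PT amplitude is proved only under a non-analyticity assumption.

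**Index Terms**—Multiple access channel, capacity-achieving distribution, peak amplitude constraint, symbiotic radio, counterexample.

## I. Introduction

In the Gaussian multiple access channel (MAC), the users' signals add, and one pair of Gaussian inputs achieves the whole capacity region [2]. Symbiotic radio behaves differently. A passive backscatter device (BD) communicates by reflecting the signal of a primary transmitter (PT), so the receiver observes

$$Y=(a+X_2)X_1+Z,\qquad \mathbb E|X_1|^2\le P,\quad |X_2|\le1, \tag{1}$$

where $Z\sim\mathcal{CN}(0,\sigma^2)$ and $a\ne0$ is real. After rescaling and, if necessary, changing the signs of both inputs, we assume $\sigma^2=1$ and $a>0$. Then $P>0$ is the signal-to-noise ratio (SNR).

The purely multiplicative case $a=0$ is studied in [3]. For model (1), Zhang and Liang [1] make four claims about the inputs that maximize $\mu_1R_1+\mu_2R_2$.

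- **(C1)** For $\mu_1\ge\mu_2$, the pair $X_1\sim\mathcal{CN}(0,P)$, $X_2=1$ is optimal.
- **(C2)** For $\mu_1=0$, the PT has a constant envelope, and the BD has a discrete amplitude and an independent uniform phase [1, Thm. 1].
- **(C3)** For $0<\mu_1<\mu_2$, a uniform PT phase is optimal, and the PT amplitude has finite support [1, Lemma 1, Thm. 3].
- **(C4)** For $0<\mu_1<\mu_2$, the BD input has finite support [1, Thm. 4].

The usual route to such claims combines the Karush–Kuhn–Tucker (KKT) conditions with analyticity. It is due to Smith [4], was extended to the complex channel in [5], and is also the route taken here. Under an average power constraint it can lead to different conclusions. The optimal amplitude has finitely many values for noncoherent Rayleigh fading [6], but infinitely many for the noncoherent Gaussian channel [7]. Fahs and Abou-Faycal [8] decide boundedness of the support by comparing the growth of the cost with the decay of the noise density, an idea that we borrow. The closest analogue of our third result is [9], which finds infinitely many power levels on part of a sensing-communication boundary. For vector inputs, analyticity gives supports of measure zero, but does not by itself give finite ones [10].

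This paper shows that the finiteness assertion in (C3) is false, and proves corrected statements. Put

$$b=1+a,\qquad C_{\rm sum}=\log(1+b^2P),\qquad \kappa_0=\frac{a}{1+b^2P},$$

and let $\kappa=\mu_2/\mu_1-1$ when $\mu_1>0$. Firstly, one elementary inequality extends (C1) to all $\kappa\le\kappa_0$, and this range is sharp. It contradicts (C3) for every $a$ and $P$. Secondly, we prove (C2) in full, without invoking the discreteness theorem of [5]. Thirdly, we give a necessary and sufficient condition for the finiteness asserted in (C3). Finiteness holds for all sufficiently large $\kappa$ and fails whenever $0<\kappa<P/e$. Thus, at high SNR, it also fails at boundary points where both users communicate.

We fall short of a complete description in two respects. Claim (C4) is proved only for $\kappa\le\kappa_0$. Beyond that, we obtain only a BD support that meets every line in a finite set. Also, an unbounded PT amplitude is shown to be discrete only if the BD's mutual information is not an entire function of the SNR. No result of [1] is used.

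Section II states and proves the results, with some arguments deferred to the appendices. Section III evaluates the thresholds, and Section IV concludes.

Logarithms are natural, $h(\cdot)$ is differential entropy, and $\phi(z)=\pi^{-1}e^{-|z|^2}$. We write $(t)_+=\max\{t,0\}$. The letter $C$ denotes a finite constant that may depend on the parameters and the inputs, and may change from line to line.

## II. The Main Results

Call two independent inputs *feasible* if they satisfy the constraints in (1). As in [1], the capacity region is the closed convex hull of the union, over feasible pairs, of the pentagons of nonnegative rates with

$$R_1\le I(X_1;Y|X_2),\quad R_2\le I(X_2;Y|X_1),\quad R_1+R_2\le I(X_1,X_2;Y).$$

Fix $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=1$. A feasible pair is *optimal* if its pentagon contains a maximizer of $\mu_1R_1+\mu_2R_2$ over the region. For a given pair, write

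$$H=a+X_2,\quad V=HX_1,\quad S=|X_1|^2,\quad m=\mathbb E|H|^2,\quad v=\operatorname{Var}(X_2),$$

$$F(s)=I(X_2;\sqrt s\,X_2+Z).$$

Then $v\le m\le b^2$. Since the Gaussian law maximizes entropy, $0\le F(s)\le\log(1+sv)$ and

$$\begin{aligned}I(X_1,X_2;Y)&=h(Y)-\log\pi e\le\log(1+Pm),\\ I(X_2;Y|X_1)&=\mathbb EF(S)\le\log(1+Pv).\end{aligned}\tag{2}$$

We use two further standard results. The first is the entropy power inequality $e^{h(W+Z)}\ge e^{h(W)}+e^{h(Z)}$ for complex $W$ independent of $Z$ [2]. The second is the I-MMSE identity [11]: if $\mathbb E|W|^2<\infty$, then

$$\frac{d}{dt}I(W;\sqrt t\,W+Z)=\mathbb E\big|W-\mathbb E[W|\sqrt t\,W+Z]\big|^2\le\frac{\operatorname{Var}W}{1+t\operatorname{Var}W}. \tag{3}$$

The bound in (3) is the error of the best affine estimator. The derivative is nonincreasing in $t$, so $F$ is concave.

### A. Converse Analysis

**Lemma 1.** *Every rate pair in the pentagon of a feasible pair satisfies*

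$$R_1+(1+\kappa_0)R_2\le C_{\rm sum}.$$

*Equality requires $X_2=1$ almost surely and $X_1\sim\mathcal{CN}(0,P)$.*

*Proof.* On the unit disk, $|1-x|^2\le2(1-\Re x)$. Hence

$$b^2-m=2a\,\mathbb E[1-\Re X_2]+\mathbb E[1-|X_2|^2]\ge a\,\mathbb E|1-X_2|^2\ge av.$$

By (2) and the concavity of the logarithm,

$$\begin{aligned}R_1+(1+\kappa_0)R_2&\le\log(1+Pm)+\kappa_0\log(1+Pv)\\&\le C_{\rm sum}-\frac{P(b^2-m)}{1+b^2P}+\kappa_0Pv\le C_{\rm sum}.\end{aligned}$$

Equality forces $v=0$ and $m=b^2$, so $X_2=1$. It also forces $Y\sim\mathcal{CN}(0,1+b^2P)$. Dividing characteristic functions gives $X_1\sim\mathcal{CN}(0,P)$. ∎

### B. Achievability

For $\mu_1<\mu_2$, the best vertex of a pentagon is $(I(X_1;Y),I(X_2;Y|X_1))$. The optimal pairs are therefore the maximizers of

$$g=\mu_1I(X_1,X_2;Y)+(\mu_2-\mu_1)\,\mathbb EF(S).$$

Take $X_1=\sqrt P$ and $X_2$ uniform on the disk. The entropy power inequality shows that

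$$\max g\ge\mu_2\log(1+P/e). \tag{4}$$

In particular, $V$ is not almost surely zero for an optimal pair.

**Lemma 2.** *For $0\le\mu_1<\mu_2$, an optimal pair exists. It remains optimal when $X_1$ is multiplied by an independent uniform phase.*

*Proof.* See Appendix A. ∎

Both KKT conditions below come from one computation. Let $f$ be the density of $W+Z$, where $\mathbb E|W|^2<\infty$. Then $f(y)\to0$ as $|y|\to\infty$, and Jensen's inequality gives

$$0<\log\pi\le-\log f(y)\le\log\pi+\mathbb E|y-W|^2. \tag{5}$$

Let $f_1$ be another such density and $f_\epsilon=(1-\epsilon)f+\epsilon f_1$. Nonnegativity of relative entropy gives

$$h(f_1)\le-\int f_1\log f,\qquad \frac{h(f_\epsilon)-h(f)}{\epsilon}\ge-\int f_1\log f_\epsilon-h(f). \tag{6}$$

By Fatou's lemma, the lower limit of the last expression as $\epsilon\downarrow0$ is at least $-\int f_1\log f-h(f)$.

For the BD, define

$$\ell(x_1,y)=-\mu_1\log f_Y(y)-(\mu_2-\mu_1)\log f_{Y|X_1}(y|x_1),$$

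$$\omega(x)=\mathbb E\,\ell\big(X_1,(a+x)X_1+Z\big).$$

**Lemma 3.** *Let a pair be optimal for $0\le\mu_1<\mu_2$, and suppose that $\mathbb Ee^{\delta S}<\infty$ for some $\delta>0$. Then:*

1. *the law of $X_2$ is the only optimal one for this $X_1$;*
2. *$\omega$ is real-analytic on the plane, and every point of the support of $X_2$ maximizes $\omega$ over the unit disk;*
3. *that support meets every line in a finite set and has zero area.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *For every law of $X_2$ on the unit disk, $F$ is real-analytic on $(0,\infty)$. If $u$ is entire, then $F+u$ either vanishes identically on $(0,\infty)$ or has finitely many zeros in each bounded subset of $[0,\infty)$.*

*Proof.* See Appendix C. ∎

#### 1) Case for $\mu_1>0$ and $\kappa\le\kappa_0$

**Theorem 1.** *Let $\mu_1>0$. If $\kappa\le\kappa_0$, the only optimal pair is $X_1\sim\mathcal{CN}(0,P)$, $X_2=1$. In particular, the sum capacity is $C_{\rm sum}$. If $\kappa>\kappa_0$, this pair is not optimal, and every optimal pair has $I(X_2;Y|X_1)>0$.*

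*Proof.* The stated pair achieves $(C_{\rm sum},0)$, so Lemma 1 proves the first assertion.

Suppose that this pair is optimal for some $\kappa>0$. Its two output densities are Gaussian, and therefore

$$\omega(x)=\mu_1P\left(\frac{|a+x|^2}{1+b^2P}+\kappa|x-1|^2\right)+\text{const}. \tag{7}$$

On the unit circle, $|a+x|^2=b^2-a|x-1|^2$, so

$$\omega(x)-\omega(1)=\mu_1P(\kappa-\kappa_0)|x-1|^2. \tag{8}$$

Lemma 3 now requires $\kappa\le\kappa_0$. For larger $\kappa$, the optimal value thus exceeds $\mu_1C_{\rm sum}$, which is impossible with $R_2=0$. ∎

**Remark 1.** Theorem 1 proves (C1) and disproves (C3). For $0<\kappa\le\kappa_0$ we have $\mu_1<\mu_2$, yet the optimal amplitude is Rayleigh. The argument in [1, App. G] assumes that $(a+X_2)e^{j\angle X_1}$ has a planar density. This fails whenever $X_2$ is discrete.

#### 2) Case for $\mu_1=0$

**Theorem 2.** *For $\mu_1=0$, every optimal pair has $|X_1|^2=P$ almost surely. The optimal law of $X_2$ is unique, rotation invariant, and supported on finitely many circles centered at the origin, one of which may have radius zero.*

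*Proof.* Here $g=\mathbb EF(S)$, and we apply Jensen's inequality as in [1]. If $F$ were affine on an interval, it would be affine on $(0,\infty)$ by Lemma 4. The bounds $0\le F(s)\le\log(1+s)$ would then give $F\equiv0$, contrary to (4). Hence $F$ is strictly concave and, being nonnegative on $[0,\infty)$, strictly increasing. Thus $\mathbb EF(S)\le F(P)$, with equality only if $S=P$ almost surely.

The objective $F(P)$ is unchanged by rotations of $X_2$. By Lemma 3, its maximizer is unique, hence rotation invariant, and its support meets the real axis in a finite set. ∎

#### 3) Case for $0<\mu_1<\mu_2$

Fix an optimal pair. By Lemma 2, we may give $X_1$ an independent uniform phase without changing $S$ or $X_2$. Then $f_Y$ is radial. Keeping $X_2$ fixed, write $G(X_1')$ for the value of $g/\mu_1$ at any PT input $X_1'$ of finite power, and write $S'=|X_1'|^2$. Define

$$A(s)=-\mathbb E\log f_Y(\sqrt s\,H+Z),\qquad L(s)=A(s)+\kappa F(s).$$

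Then $G(X_1)=\mathbb EL(S)-\log\pi e$, and $0\le L(s)\le C(1+s)$ by (5).

The function $A$ is entire. Indeed,

$$A(r^2)=-\frac1\pi\,\mathbb E\int e^{-|y|^2+2r\Re(\bar yH)-r^2|H|^2}\log f_Y(y)\,dy.$$

By (5) and $|H|\le b$, the right side is entire in $r$, and it is even because $f_Y$ is even.

**Lemma 5.** *We have $\mathbb ES=P$, and there are $\lambda>0$ and $J$ such that*

$$L(s)-\lambda s\le J\quad(s\ge0),\quad\text{with equality on the support of }S. \tag{9}$$

*Moreover, every $X_1'$ of finite power satisfies*

$$G(X_1')-\lambda\,\mathbb ES'\le G(X_1)-\lambda P, \tag{10}$$

*and the multiplier is given by*

$$\lambda P=\mathbb E\big|V-\mathbb E[V|Y]\big|^2+\kappa\,\mathbb E[SF'(S)]. \tag{11}$$

*Proof.* Mix the law of $X_1$ with that of a feasible $X_1'$. By (6) and optimality, $\mathbb EL(S')\le\mathbb EL(S)$.

The function $p\mapsto\sup\{\mathbb EL(S'):\mathbb ES'\le p\}$ is finite, concave and nondecreasing. A supergradient $\lambda\ge0$ at $P$ therefore satisfies

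$$L(s)\le\mathbb EL(S)+\lambda(s-P)\qquad(s\ge0).$$

Since $f_Y$ vanishes at infinity, Fatou's lemma gives $A(s)\to\infty$, so $\lambda>0$. Averaging over $S$ now gives $\mathbb ES=P$ and equality almost surely. Continuity of $L$ gives (9), with $J=\mathbb EL(S)-\lambda P$.

The first inequality in (6) gives $G(X_1')\le\mathbb EL(S')-\log\pi e$, and (10) follows from (9). In particular,

$$t\mapsto I(V;\sqrt t\,V+Z)+\kappa\,\mathbb EF(tS)-\lambda Pt$$

is maximal at $t=1$. Differentiating with (3), and using $0\le F'\le1$, gives (11). ∎

**Theorem 3.** *Let $0<\mu_1<\mu_2$. Consider an optimal pair with independent uniform PT phase, and let $\lambda$ be given by (11).*

1. *If $\lambda\ge m$, then $|X_1|$ takes finitely many values. If $\lambda<m$, then $|X_1|$ is unbounded.*
2. *The amplitude is unbounded if $\kappa<P\max\{1/e,(a-1)_+^2\}$.*
3. *The amplitude takes finitely many values if $\kappa\ge3b^2(e+P)e^{4P}$.*
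4. *If $F$ does not extend to an entire function, the support of $|X_1|$ has finitely many points in each bounded interval.*
5. *We have $\mathbb Ee^{\delta S}<\infty$ for some $\delta>0$, and the law of $|X_1|$ is the only optimal one for this $X_2$.*

*Proof.* Write $f_Y(y)=\phi(y)\Lambda(y)$, where $\Lambda(y)=\mathbb E\,e^{2\Re(\bar yV)-|V|^2}$. With $Q(s)=\mathbb E\log\Lambda(\sqrt s\,H+Z)$, we obtain

$$L(s)-\lambda s=\log\pi e+(m-\lambda)s-Q(s)+\kappa F(s). \tag{12}$$

Since $V$ is rotation invariant and not almost surely zero, there is $c>0$ such that the event $\{\Re(\bar yV)\ge c|y|,\ |V|\le1/c\}$ has a positive probability that does not depend on $y\neq0$. Hence $\log\Lambda(y)\ge2c|y|-C$ and

$$Q(s)\ge2c\sqrt s\;\mathbb E|H|-C.$$

Suppose that $\lambda\ge m$. Since $F(s)\le\log(1+s)$, the right side of (12) tends to $-\infty$. By (9), the support of $S$ is a bounded set of zeros of $F+(A-\lambda s-J)/\kappa$. This function is not identically zero, so Lemma 4 shows that the support is finite.

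Suppose instead that $\lambda<m$. If $S$ were bounded, we would have $\log\Lambda(y)\le C|y|$ and $Q(s)\le C(1+\sqrt s)$. The right side of (12) would tend to $+\infty$, contradicting (9). This proves part 1.

For part 2, apply the bound in (3) to both terms of (11). Jensen's inequality and $v\le m$ give

$$\lambda\le\frac{m}{1+Pm}+\frac{\kappa v}{1+Pv}\le\frac{(1+\kappa)m}{1+Pm}.$$

Thus $\lambda<m$ whenever $\kappa<Pm$. Now $|H|\ge(a-1)_+$. Also $g\le\mu_2I(X_1,X_2;Y)\le\mu_2\log(1+Pm)$, so (4) gives $m\ge1/e$. This proves part 2.

For part 4, the function $F+(A-\lambda s-J)/\kappa$ can vanish identically only if $F$ extends to an entire function. Otherwise Lemma 4 applies to its zeros. Parts 3 and 5 are proved in Appendix D. ∎

**Remark 2.** The failure of (C3) is not confined to the sum-rate corner. For $\kappa_0<\kappa<P/e$, every optimal pair has an unbounded amplitude. Its BD rate is positive by Theorem 1, and is below the largest BD rate by Theorem 2.

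**Remark 3.** For a real scalar sub-Gaussian input, the mutual information is analytic at zero SNR only if the input is Gaussian or constant [13]. A planar version of this result would make part 4 unconditional for $\kappa>\kappa_0$. We do not prove such a version.

**Theorem 4.** *Let $0<\mu_1<\mu_2$. In every optimal pair, the law of $X_2$ is the only optimal one for the given $X_1$. Its support meets every line in a finite set and has zero area. For $\kappa\le\kappa_0$, the support is $\{1\}$.*

*Proof.* Randomizing the PT phase does not change $S$, so part 5 of Theorem 3 supplies the hypothesis of Lemma 3 for every optimal pair. The last assertion is Theorem 1. ∎

**Remark 4.** Theorem 4 is weaker than (C4), since it does not exclude curved arcs. The argument in [1, App. J] does not exclude them either. It treats the contribution of $h(Y|X_1)$ to $\omega$ as a function of $|x|$, and deduces that the maximizers of $\omega$ contain no curve. Both statements fail at $\kappa=\kappa_0$. By (7), that contribution depends on $|x-1|$, and by (8), every point of the unit circle is a maximizer. This example invalidates the argument, but does not refute (C4).

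## III. Numerical Results

The table evaluates Theorem 1 and part 2 of Theorem 3 at two parameter choices used in [1], through $\mu_1=1/(2+\kappa)$. No numerical optimization is involved.

| $a$ | $P$ | $\kappa_0$ | Gaussian PT is optimal exactly for | PT amplitude is unbounded at least for |
|---|---|---|---|---|
| $2$ | $10$ | $2/91$ | $\mu_1\ge91/184$ | $\mu_1>1/12$ |
| $0.2$ | $10$ | $1/77$ | $\mu_1\ge77/155$ | $\mu_1>0.177$ |

In both cases, (C3) fails for most weights in $(0,1/2)$. The sufficient condition in part 3 of Theorem 3 is crude at this SNR. For $a=2$ and $P=0.1$, it guarantees finitely many amplitudes when $0<\mu_1\le0.008$.

Optimizing over finite supports, as in [1], still approaches the boundary. Rounding $|X_1|$ downward and $X_2$ within the disk preserves feasibility, and $g$ is weakly continuous by Appendix A. However, in the ranges listed in the table, no finite set of amplitudes attains the optimum.

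## IV. Conclusions

Both endpoint results of [1] hold and have short proofs, and the Gaussian endpoint is optimal over a larger range of weights than stated there. Between the endpoints, the PT amplitude has finite support exactly when the power multiplier is at least $\mathbb E|a+X_2|^2$, and is unbounded otherwise. Two questions remain open for $\kappa>\kappa_0$: whether the BD support is finite, and whether an unbounded PT amplitude is always discrete.

## Appendix A

The feasible laws of each input form a weakly compact set, so for existence it suffices to show that $g$ is weakly continuous. Along a weakly convergent sequence of feasible pairs, the output densities $f_n$ converge pointwise and are at most $1/\pi$. The inequality $-t\log t\le t|y|+e^{-|y|}$ gives

$$0\le-\int_{|y|>\rho}f_n\log f_n\le\frac{1+b^2P}{\rho}+\int_{|y|>\rho}e^{-|y|}\,dy.$$

These tails vanish uniformly as $\rho\to\infty$, so $h(Y_n)\to h(Y)$.

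The same argument shows that $F_n(s_n)\to F(s)$ whenever $s_n\to s$. Hence $F_n(S_n)$ converges in law to $F(S)$. It is uniformly integrable because $F_n(s)\le\log(1+s)$ and $\mathbb ES_n\le P$. Thus $g$ is continuous.

Finally, an independent uniform phase $\Theta$ leaves $\mathbb EF(S)$ unchanged, while

$$h(e^{j\Theta}V+Z)\ge h(e^{j\Theta}V+Z\mid\Theta)=h(Y).\qquad∎$$

## Appendix B

Up to a constant, $g=\mu_1h(Y)+(\mu_2-\mu_1)h(Y|X_1)$. Both terms are concave in the law of $X_2$. The second is strictly concave, since Gaussian convolution is injective and $\Pr(X_1\ne0)>0$. This proves part 1.

Mix the law of $X_2$ with a point mass at $x$, where $|x|\le1$. Apply (6) to $f_Y$ and to each conditional density, and then apply Fatou's lemma jointly in $(x_1,y)$. Optimality gives

$$\omega(x)\le\mathbb E\,\omega(X_2)\qquad(|x|\le1). \tag{13}$$

By (5), $0\le\ell(x_1,y)\le C(1+|x_1|^2+|y|^2)$, and

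$$\omega(x)=\mathbb E\int\ell(X_1,y)\,\phi\big(y-(a+x)X_1\big)\,dy.$$

Regard $x$ as a vector in $\mathbb R^2$. The exponent of the kernel is a quadratic polynomial in its two coordinates, which we now allow to be complex. For real $x_0$ and $\|x-x_0\|^2<\delta/2$, the modulus of the kernel is at most

$$\exp\Big(-\tfrac12|y-(a+x_0)X_1|^2+\tfrac\delta2S\Big).$$

This bound is integrable against $\ell$ because $\mathbb Ee^{\delta S}<\infty$. Hence $\omega$ is real-analytic. Averaging (13) over $X_2$ shows that equality holds almost surely, and hence on the support by continuity. This proves part 2.

For each $x_1$, we have $\ell(x_1,y)\to\infty$ as $|y|\to\infty$. Fatou's lemma on $\{X_1\ne0\}$ gives $\omega(x)\to\infty$ as $|x|\to\infty$. On any line, $\omega$ is therefore a nonconstant analytic function, and it takes the value $\mathbb E\,\omega(X_2)$ at finitely many points of the disk. Fubini's theorem then gives zero area. ∎

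## Appendix C

Let $\nu$ be the law of $X_2$, and let $\Theta$ be an independent uniform phase. Writing $Z$ in polar form gives $F(s)=\mathbb E\,\varphi(\sqrt s\,|Z|,s)$, where

$$\varphi(\rho,s)=-\mathbb E\log\int\exp\Big(-s|X_2-x|^2-2\rho\,\Re\big(e^{j\Theta}(X_2-x)\big)\Big)\,\nu(dx).$$

Let $\rho$ and $s$ be complex, with imaginary parts smaller than $1/8$ in modulus. Since $|X_2-x|\le2$, the exponent has imaginary part in $[-1,1]$. The inner integral therefore lies in the right half-plane, with modulus between $e^{-4(|\rho|+|s|)}\cos1$ and $e^{4(|\rho|+|s|)}$. Thus $\varphi$ is holomorphic there, and $|\varphi|\le2+4|\rho|+4|s|$. The representation

$$F(s)=\int_0^\infty\varphi(\rho,s)\,\frac{2\rho}{s}\,e^{-\rho^2/s}\,d\rho$$

shows that $F$ is analytic on $(0,\infty)$.

It remains to exclude zeros of $F+u$ accumulating at $0$, where $F$ need not be analytic. We adapt the classical Borel–Laplace uniqueness argument [12]. A Borel transform is also used for the scalar channel in [13]. Expand

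$$\varphi(\rho,s)+u(s)=\sum_{k\ge0}c_k(\rho)s^k.$$

Cauchy's estimate on $|s|=1/10$ gives $|c_k(\rho)|\le C\,10^k(1+|\rho|)$ on the strip $|\Im\rho|<1/8$. Define $(Tc)(\rho)=\int_0^\rho2t\,c(t)\,dt$. Since $\Pr(\sqrt s|Z|>t)=e^{-t^2/s}$, Fubini's theorem gives

$$\mathbb E\,(Tc)(\sqrt s|Z|)=s\,\mathbb E\,c(\sqrt s|Z|)$$

for $c$ of polynomial growth. Integration along segments gives

$$|(T^kc_k)(\rho)|\le C(1+|\rho|)\frac{(10|\rho|^2)^k}{k!}.$$

Hence $B=\sum_kT^kc_k$ is holomorphic on the strip, satisfies $|B(\rho)|\le C(1+|\rho|)e^{10|\rho|^2}$, and

$$F(s)+u(s)=\mathbb E\,B(\sqrt s|Z|)\qquad(0<s<1/10).$$

If $B\equiv0$, then $F+u\equiv0$ by analyticity. Otherwise $B(\rho)=\beta\rho^n+O(\rho^{n+1})$ for some $n\ge0$ and $\beta\ne0$, and $|B(\rho)|\le C\rho^ne^{11\rho^2}$ for $\rho\ge0$. Dominated convergence gives

$$s^{-n/2}\big(F(s)+u(s)\big)\to\beta\,\mathbb E|Z|^n\ne0\qquad(s\downarrow0).$$

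So $F+u$ has no zeros in some interval $(0,s_0)$, and its other positive zeros are isolated. ∎

## Appendix D

*Part 3 of Theorem 3.* Put $\phi_x(y)=\phi(y-\sqrt s\,x)$ and $f=\int\phi_x\,\nu(dx)$. Write the conditional variance in (3) using two conditionally independent copies of $X_2$:

$$F'(s)=\frac12\iint|x-x'|^2\left(\int\frac{\phi_x\phi_{x'}}{f}\,dy\right)\nu(dx)\,\nu(dx').$$

By the Cauchy–Schwarz inequality, the inner integral is at least

$$\Big(\int\sqrt{\phi_x\phi_{x'}}\,dy\Big)^2=e^{-s|x-x'|^2/2}\ge e^{-2s}.$$

Hence $F'(s)\ge ve^{-2s}$. Apply (10) with $S'=2P$. Since $G(X_1')\ge\kappa F(2P)$ and $G(X_1)\le b^2P+\kappa F(P)$, concavity gives

$$\lambda\ge\kappa F'(2P)-b^2\ge\kappa ve^{-4P}-b^2.$$

By (2) and (4),

$$b^2P+\kappa Pv\ge G(X_1)\ge\kappa\log(1+P/e)\ge\frac{\kappa P}{e+P}.$$

If $\kappa\ge3b^2(e+P)e^{4P}$, it follows that $\kappa v\ge2b^2e^{4P}$. Then $\lambda\ge b^2\ge m$, and part 1 applies.

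*Part 5 of Theorem 3.* Put $\mathcal J(X_1')=G(X_1')-\lambda\,\mathbb ES'$. Let $t>P$ and $p=\Pr(S>t)$, so that $p<1$, and assume $p>0$. Let $X_1^+$ and $X_1^-$ be $X_1$ conditioned on $\{S>t\}$ and on its complement.

Conditioning on whether $S>t$ lowers $I(X_1,X_2;Y)$ by at most the binary entropy of $p$, which is at most $p\log(e/p)$. The other terms of $\mathcal J$ are linear in the input law. Therefore

$$\mathcal J(X_1)\le p\log(e/p)+(1-p)\mathcal J(X_1^-)+p\,\mathcal J(X_1^+).$$

By (10), $\mathcal J(X_1^-)\le\mathcal J(X_1)$. With $\tau=\mathbb E[S\mid S>t]\ge t$, the bounds (2) give

$$\mathcal J(X_1^+)\le(1+\kappa)\log(1+b^2\tau)-\lambda\tau\le C-\lambda t/2.$$

Dividing by $p$ yields $\mathcal J(X_1)\le\log(e/p)+C-\lambda t/2$. Thus $p\le Ce^{-\lambda t/2}$, and $\mathbb Ee^{\delta S}<\infty$ for $0<\delta<\lambda/2$.

Finally, consider two optimal uniform-phase inputs for the same $X_2$. Strict concavity of entropy forces them to give the same $f_Y$, and hence the same law of $V$. They therefore have the same moments

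$$\mathbb ES^n=\mathbb E|V|^{2n}\big/\,\mathbb E|H|^{2n}.$$

These moments determine the law of $S$, because $S$ has an exponential moment. ∎
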